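# One-Sided Scores and the Efficiency of Maximum Likelihood: Convex Classes in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Wellner (2005) found that the likelihood ratio and score statistics for current status data are not asymptotically equivalent, because the one-sided score at the maximum likelihood estimator (MLE) does not vanish. We show that this score governs the efficiency of the MLE in convex Gaussian models. We consider a compact convex class $\mathcal F$ observed in white noise of variance $1/n$ that is sample continuous on $\mathcal F$, with squared norm loss and simple null hypotheses.

The maximal expectations of the two statistics are asymptotically equal exactly when $n$ times the maximal risk of the MLE is slowly varying. In that case the MLE is asymptotically minimax with the sharp constant. Suppose instead that this condition fails, and that the maximal risk is $O(n^{-\alpha})$ for some $\alpha>1/2$. Then: (a) along a subsequence, reversing the residuals, shrinking them and refitting lowers the risk by a constant factor throughout a shrunken copy of $\mathcal F$; and (b) if $\mathcal F$ is solid orthosymmetric or uniformly convex, the MLE is not asymptotically minimax. If the metric entropy is of exact order $\epsilon^{-p}$ with $0<p<2$, these conclusions hold for all large $n$, and the shrinking ratio in (a) can be any number less than one.

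**KEYWORDS:** asymptotic minimaxity, convex constraint, least squares, likelihood ratio statistic, score statistic, slow variation

## 1 Introduction

In a regular parametric model the likelihood ratio, score and Wald statistics are asymptotically equivalent, and the MLE is efficient. Banerjee and Wellner (2005) showed that the first property fails for current status data. They wrote their score statistic, asymptotically, as the sum of two one-sided scores, and the likelihood ratio statistic as their difference. The discrepancy comes from the one-sided score at the MLE, which is zero in regular problems. We ask what this discrepancy says about the second property. We work in white noise, the model behind the limit theory for monotone functions (see Wellner (2003)), and allow a general convex class.

**The white noise model:** Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $(e_j)$, and let $z_1,z_2,\ldots$ be i.i.d. standard normal. Put $Z(h)=\sum_j z_j\langle h,e_j\rangle$. We observe
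$$Y(h)=\langle f,h\rangle+n^{-1/2}Z(h),\qquad h\in\mathcal H,$$
where $n>0$ is real and $f$ belongs to a known convex set $\mathcal F$. The MLE $\hat f_n$ is the least squares estimator over $\mathcal F$. The minimax risk over a set $\mathcal G$ is
$$M_n(\mathcal G)=\inf_{\bar f}\,\sup_{f\in\mathcal G}E_f\|\bar f-f\|^2 .$$
The MLE is *asymptotically minimax* if its maximal risk divided by $M_n(\mathcal F)$ tends to one.

The existing general theory compares these two risks up to constant factors. Birgé and Massart (1993) obtained optimal rates for entropy exponents below 2. Chatterjee (2014) proved that the MLE is always admissible up to a universal constant; see also Chen, Guntuboyina and Zhang (2017). Kur, Putterman and Rakhlin (2023) bounded its variance by a multiple of the minimax risk. Prasadan and Neykov (2024) gave necessary and sufficient conditions for rate optimality.

Sharp constants are known for particular classes and specially designed estimators; see Pinsker (1980) and Donoho and Johnstone (1998). Carter, Eagleson and Silverman (1992) compared the smoothing spline with the minimax spline. Inadmissibility of a constrained MLE at a fixed sample size goes back to Sacks (1963), but it does not imply a first order loss. We know of no earlier general criterion for the MLE to attain the sharp constant.

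In this paper we give such a criterion. For compact convex classes on which $Z$ is continuous, agreement of the likelihood ratio and score statistics in maximal expectation implies that the MLE is asymptotically minimax. If its risk is $O(n^{-\alpha})$ for some $\alpha>1/2$, disagreement implies that an explicit second fit beats it by a constant factor, along a subsequence, on a whole shrunken copy of the class. Under the same rate condition, the criterion is necessary and sufficient for asymptotic minimaxity over every solid orthosymmetric class and every uniformly convex class.

The statistics and the new estimator are introduced in section 2. Sections 3 and 4 give two dimension-free inequalities, one for each direction. Section 5 contains the characterization, and section 6 summarizes the results and their limits. Proofs are in section 7.

## 2 The Likelihood Ratio and Score Statistics

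The following assumption is in force throughout.

**Assumption A:** $\mathcal F$ is compact and convex and has more than one point. Almost surely, the series defining $Z$ converges uniformly on $\mathcal F$.

The last condition is equivalent to sample continuity of $Z$ on $\mathcal F$. It holds if $\int_0^1\sqrt{H(\epsilon)}\,d\epsilon<\infty$, where $H$ is the metric entropy of $\mathcal F$; see Dudley (1999), Chapter 2.

We identify $g\in\mathcal H$ with the functional $\langle g,\cdot\rangle$. For a linear functional $\ell$ that is continuous on $\mathcal F$, let
$$\Pi(\ell)=\operatorname{argmax}_{h\in\mathcal F}\,\{2\ell(h)-\|h\|^2\}.$$
In finite dimensions this is the projection onto $\mathcal F$. Thus $\hat f_n=\Pi(Y)$, and the residual is $r=Y-\hat f_n$.

**The one-sided scores:** Consider the simple hypothesis that the true function is $f$. Differentiating the log-likelihood at $\hat f_n$ toward $f$, and at $f$ toward $\hat f_n$, gives
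$$S_{n,1}=n\,r(f-\hat f_n)\le 0,\qquad S_{n,2}=n\,(Y-f)(\hat f_n-f).$$
Let $T_n=n\|\hat f_n-f\|^2$ be the $L_2$ score statistic, and let $L_n$ be twice the log-likelihood ratio. The decomposition in Proposition 2.1 of Banerjee and Wellner (2005) is exact here:
$$T_n=S_{n,2}+S_{n,1},\qquad L_n=S_{n,2}-S_{n,1}. \tag{2.1}$$
Define
$$d_n(f)=E_fT_n,\qquad D_n(f)=E_fL_n,\qquad \gamma_n(f)=-E_fS_{n,1}=\tfrac12\{D_n(f)-d_n(f)\}.$$
Let $\bar d_n$ and $\bar D_n$ be the suprema of $d_n$ and $D_n$ over $\mathcal F$. Then $0<\bar d_n\le\bar D_n$, and $\bar d_n/n$ is the maximal risk of the MLE.

**Proposition 2.1** *The quantities $d_n(f)$ and $D_n(f)$ are nondecreasing in $n$, while $d_n(f)/n$ and $D_n(f)/n$ are nonincreasing. The function $D_n$ is concave and continuous on $\mathcal F$. Furthermore*
$$D_n(f)=\int_0^1 d_{n/s^2}(f)\,ds, \tag{2.2}$$
*and for every $K\ge1$,*
$$\gamma_n(f)\ge\frac{D_{Kn}(f)-d_n(f)}{2\sqrt K}. \tag{2.3}$$

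Similar monotonicity and concavity properties are used by Chatterjee (2014) and Prasadan and Neykov (2024). Identity (2.2) is closely related to the decomposition of Gaussian width over noise levels in Pathak and Zhivotovskiy (2026).

If the risk at $f$ is asymptotic to a positive multiple of $n^{-\alpha}$, with $1/2<\alpha\le1$, then (2.2) gives $D_n(f)/d_n(f)\to1/(2\alpha-1)$. The limit is 1 at the parametric rate and 3 in cube root problems.

**The reflected estimator:** For $0\le\lambda\le1$, let
$$\tilde f_{n,\lambda}=\Pi\big(\hat f_n-\lambda(Y-\hat f_n)\big). \tag{2.4}$$
We subtract a multiple of the residuals from the fitted values and fit again. Equivalently, we start at the MLE and take one projected gradient step *down* the likelihood. The computation is a second call to the algorithm that produced $\hat f_n$.

The argument of $\Pi$ in (2.4) is the over-relaxed projection of Agmon (1954) and Motzkin and Schoenberg (1954). Wainwright (2025) refits with randomly signed residuals, in order to bound the error of the first fit.

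## 3 Efficiency When the Statistics Agree

Our first theorem shows that if $\bar D_n$ is close to $\bar d_n$, then the MLE behaves at its worst points like least squares on a linear subspace. For a finite rank orthogonal projection $Q$, write $QZ=\sum_j z_jQe_j$.

**Theorem 3.1** *Suppose that assumption* **A** *holds.*

*(i) Let $f\in\mathcal F$ and $\kappa=\bar D_n-d_n(f)$. There is a nonrandom orthogonal projection $Q$ of finite rank such that*
$$E_f\|\sqrt n(\hat f_n-f)-QZ\|^2\le4\kappa,\qquad |\operatorname{rank}Q-d_n(f)|\le5\kappa .$$

*(ii) For all $m,n>0$,*
$$M_n(\mathcal F)\ge\frac{3\bar d_m-2\bar D_m}{m+n}. \tag{3.1}$$

The prior behind (3.1) is the sampling distribution of the MLE at sample size $m$. A prior of a similar kind appears in Chatterjee (2014). The closest earlier statement is Theorem 2 of Kur, Putterman and Rakhlin (2023), which gives local optimality up to constants where the bias is small. Inequality (3.1) loses no constant factor when $\bar D_m\sim\bar d_m\sim\bar d_n$ and $m=o(n)$.

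## 4 Improvement When the Statistics Differ

The next theorem turns a nonzero one-sided score into a reduction of risk.

**Theorem 4.1** *Suppose that assumption* **A** *holds. There is a universal constant $C_0$ such that, for all $n>0$, $0<\lambda\le1$ and $f\in\mathcal F$,*
$$nE_f\|\tilde f_{n,\lambda}-f\|^2\le d_n(f)-2\lambda\gamma_n(f)+C_0\lambda^2\log(e/\lambda)\,(\bar D_{n/\lambda^2}+1). \tag{4.1}$$

The gain $2\lambda\gamma_n(f)$ is $\lambda$ times the expected difference between the likelihood ratio and score statistics. If $\bar D_n$ grows like $n^\beta$, the last term is of order $\lambda^{2-2\beta}\log(e/\lambda)\bar D_n$. This is of smaller order in $\lambda$ than the gain when $\beta<1/2$, which leads to our second assumption.

**Assumption B:** The maximal risk of the MLE is $O(n^{-\alpha})$ for some $\alpha>1/2$.

If $H(\epsilon)=O(\epsilon^{-p})$ with $0<p<2$, the usual entropy bound gives **B** with $\alpha=2/(2+p)$; see Birgé and Massart (1993). If $H(\epsilon)\asymp\epsilon^{-p}$, this is the exact order of the maximal risk, by the lower bound of Yang and Barron (1999).

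## 5 Limit Theory for the Risk

For $g\in\mathcal F$ and $0<\delta\le1$, the set
$$\mathcal F_{g,\delta}=(1-\delta)g+\delta\mathcal F$$
is a shrunken copy of $\mathcal F$ contained in $\mathcal F$. Recall that $\bar d_n$ is *slowly varying* if $\bar d_{xn}/\bar d_n\to1$ for every $x>0$.

Two families of classes play a special role.

- $\mathcal F$ is *solid orthosymmetric* if $f\in\mathcal F$ and $|\langle h,e_j\rangle|\le|\langle f,e_j\rangle|$ for all $j$ imply $h\in\mathcal F$. Ellipsoids, hyperrectangles, and convex Besov and Triebel bodies are examples.
- $\mathcal F$ is *uniformly convex* if it is the unit ball of a uniformly convex norm on its linear span. Balls in reproducing kernel Hilbert spaces and in the Sobolev spaces $W^{k,q}$, $1<q<\infty$, are examples.

**Theorem 5.1** *Under assumption* **A** *the following are equivalent as $n\to\infty$:*

*(i) $\sup_fE_fL_n\big/\sup_fE_fT_n\to1$.*

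*(ii) $\bar d_n$ is slowly varying.*

*(iii) For every $g\in\mathcal F$ and $0<\delta\le1$,*
$$\sup_{f\in\mathcal F}E_f\|\hat f_n-f\|^2\sim M_n(\mathcal F_{g,\delta}).$$

*Under* **A** *and* **B** *they are also equivalent to:*

*(iv) There are no $\lambda,\delta,c\in(0,1)$ such that, for arbitrarily large $n$ and some $g_n\in\mathcal F$,*
$$E_f\|\tilde f_{n,\lambda}-f\|^2\le(1-c)E_f\|\hat f_n-f\|^2\quad\text{for all }f\in\mathcal F_{g_n,\delta}. \tag{5.1}$$

*If* **A** *and* **B** *hold and $\mathcal F$ is solid orthosymmetric or uniformly convex, they are also equivalent to:*

*(v) The MLE is asymptotically minimax over $\mathcal F$.*

The estimator in (5.1) does not use $g_n$, and its gain is uniform over a set with the same shape as the whole model.

For small classes a version of (v) follows from an entropy bound alone.

**Corollary 5.1** *Suppose that* **A** *holds and $H(\epsilon)=O(\epsilon^{-p})$ for every $p>0$. Then for every $c>0$ the set of $n$ with $M_n(\mathcal F)<(1-c)\bar d_n/n$ has logarithmic density zero.*

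This covers, for example, the closure in $L_2[0,1]$ of the Laplace transforms of probability measures on $[0,\infty)$. Its entropy is bounded by a power of $\log(1/\epsilon)$; see Gao, Li and Wellner (2010).

At the usual nonparametric rates no subsequence is needed, and $\lambda$ can be chosen from the data. Let $n\ge3$ and $\eta=1/\log n$, let $Z'$ be an independent copy of $Z$, and put
$$Y_1=Y+\sqrt{\frac{\eta}{(1-\eta)n}}\,Z',\qquad Y_2=Y-\sqrt{\frac{1-\eta}{\eta n}}\,Z'.$$
These are independent observations with sample sizes $(1-\eta)n$ and $\eta n$. From $Y_1$, compute (2.4) for $\lambda=0$ and for $\lambda=2^{-j}$, $0\le j\le\log n$. Let $\check f_n$ be the MLE based on $Y_2$ over the convex hull of these fits. Averaging over $Z'$ removes the randomization and does not increase the risk.

**Theorem 5.2** *Suppose that* **A** *holds and that the maximal risk of the MLE is of exact order $n^{-\alpha}$, where $1/2<\alpha<1$.*

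*(i) Uniformly in $f\in\mathcal F$,*
$$E_f\|\check f_n-f\|^2\le(1+o(1))E_f\|\hat f_n-f\|^2+O(n^{-1}\log^2n).$$

*(ii) For every $\delta\in(0,1)$ there are $\lambda,c>0$ and $g_n\in\mathcal F$ such that (5.1) holds for all large $n$, both for $\tilde f_{n,\lambda}$ and with $\check f_n$ in its place. One may take $g_n=0$ if $\mathcal F=-\mathcal F$. One may also take $g_n=g$ for any fixed $g$ at which the risk of the MLE is of exact order $n^{-\alpha}$.*

*(iii) If $\mathcal F$ is solid orthosymmetric or uniformly convex, then*
$$\limsup_{n\to\infty}\ \frac{M_n(\mathcal F)}{\sup_{f\in\mathcal F}E_f\|\hat f_n-f\|^2}<1 .$$

Parts (i) and (ii) apply to every compact convex class with $H(\epsilon)\asymp\epsilon^{-p}$, $0<p<2$, whether it is defined by smoothness or by shape. If the class is the unit ball of a norm, one estimator gains a constant factor uniformly on each smaller concentric ball.

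## 6 Conclusions

We have studied maximum likelihood over compact convex classes in sample continuous Gaussian white noise, with squared norm loss. Our conclusions are these:

(i) If the likelihood ratio and score statistics agree in maximal expectation, the MLE is asymptotically minimax. This happens exactly when its maximal risk is $1/n$ times a slowly varying function.

(ii) At each rate $n^{-\alpha}$, $1/2<\alpha<1$, the statistics disagree, and a second fit turns the disagreement into a first order gain on shrunken copies of the class.

(iii) For solid orthosymmetric and uniformly convex classes satisfying **B**, agreement is necessary and sufficient for asymptotic minimaxity.

Some questions remain. We have not proved that (v) implies (i) in Theorem 5.1 for an arbitrary convex class. The obstacle is that the maximal risk might be attained only at sharp corners of $\mathcal F$, where $\gamma_n$ is small. We have not evaluated the constants $c$. Finally, we have not treated non-Gaussian likelihoods or loss at a single point.

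## 7 Proofs

The sequences $z$ for which $Z$ converges uniformly on $\mathcal F$ form a linear space of probability one that contains $\ell_2$. Pathwise statements refer to this space.

We use standard facts about Gaussian processes; see Ledoux and Talagrand (1991). In particular, the series for $Z$ also converges in mean for the supremum norm. Hence $EZ(U)=\sum_jEz_j\langle U,e_j\rangle$ whenever $U$ takes values in a fixed multiple of $\mathcal F-\mathcal F$.

The map $\Pi$ is characterized by
$$(\ell-\Pi\ell)(h-\Pi\ell)\le0\quad\text{for all }h\in\mathcal F. \tag{7.1}$$
Write $u=u(z)=\sqrt n(\hat f_n-f)$, so that $T_n=\|u\|^2$ and $S_{n,2}=Z(u)$. Adding two instances of (7.1) gives
$$\|u(z)-u(z')\|^2\le(Z-Z')(u(z)-u(z')). \tag{7.2}$$
In particular $\|u(z+h)-u(z)\|\le\|h\|$ for $h\in\mathcal H$.

We realize the statistics for all $f$ and $n$ with the same $z$, and write them as $T_n(f)$ and $L_n(f)$. Thus
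$$L_n(f)=\max_{h\in\mathcal F}\{2\sqrt n\,Z(h-f)-n\|h-f\|^2\}. \tag{7.3}$$

**Lemma 7.1** *The variances of $\sqrt{T_n(f)}$ and $\sqrt{L_n(f)}$ are at most 4, and*
$$E\exp\{L_n(f)/32\}\le2\exp\{D_n(f)/16\}.$$

**Proof.** Regard $L=L_n(f)$ as a function of $z$. By (7.3) and $T_n\le L_n$,
$$L(z+h)-L(z)\le2\langle h,u(z+h)\rangle\le2\|h\|\sqrt{L(z+h)}.$$
So $\sqrt L$ is 2-Lipschitz along $\mathcal H$, while $\sqrt{T_n}$ is 1-Lipschitz. The Gaussian Poincaré inequality gives the variance bounds.

By Gaussian concentration, $X=(\sqrt L-\sqrt{EL})_+$ satisfies $P(X>x)\le e^{-x^2/8}$. Thus $Ee^{X^2/16}\le2$, and the last claim follows from $L\le2EL+2X^2$. □

**Proof of Proposition 2.1.** Let $v_t$ maximize $2Z(v)-t\|v\|^2$ over $\mathcal F-f$, and let $G(t)$ be the maximum. Then $T_{t^2}=t^2\|v_t\|^2$ and $L_{t^2}=tG(t)$.

Two instances of (7.1) give $\langle tv_t-sv_s,\,v_t-v_s\rangle\le0$. By the Cauchy–Schwarz inequality,
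$$(t\|v_t\|-s\|v_s\|)(\|v_t\|-\|v_s\|)\le0.$$
Hence $\|v_t\|$ is nonincreasing and $t\|v_t\|$ is nondecreasing. This proves the monotonicity claims for $d_n$.

The function $G$ is convex, with subgradient $-\|v_t\|^2$. Also $0\le G(t)\le2Z(v_t)\to0$ as $t\to\infty$, since $v_t\to0$ and $Z$ is continuous on $\mathcal F-f$. Therefore $G(t)=\int_t^\infty\|v_s\|^2ds$. A change of variables gives $L_n=\int_0^1T_{n/s^2}\,ds$. This yields (2.2), and with it the monotonicity claims for $D_n$.

Next, (2.3) follows from
$$2\gamma_n(f)=\int_0^1\{d_{n/s^2}(f)-d_n(f)\}\,ds\ge\int_0^{1/\sqrt K}\{d_{n/s^2}(f)-d_n(f)\}\,ds=\frac{D_{Kn}(f)-d_n(f)}{\sqrt K}.$$

Finally, the expression in braces in (7.3) is jointly concave and continuous in $(h,f)$. So $L_n(f)$ is concave and continuous in $f$. The same holds for $D_n$, by dominated convergence. □

If $\mathcal F=-\mathcal F$, then $D_n$ is even and concave, so $\bar D_n=D_n(0)$.

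We record two more consequences of the proposition. By (2.2), for $x>1$,
$$xD_{n/x^2}(f)=D_n(f)+\int_1^xd_{n/t^2}(f)\,dt .$$
The integrand lies between $d_n(f)/t^2$ and $d_n(f)$. Using also $D_n\ge d_n$, we get
$$\bar D_{n/x^2}\ge\{1-(1-1/x)^2\}\,\bar d_n,\qquad \bar d_n\ge2\bar D_{n/4}-\bar D_n. \tag{7.4}$$

**Proof of Theorem 3.1.** (i) Write $d,D,\gamma$ for the values at $(n,f)$. Let $u=\sum_{k\ge0}u^{(k)}$ be the Hermite (Wiener chaos) expansion of the bounded $\mathcal H$-valued variable $u$. Put $v_k=E\|u^{(k)}\|^2$ and $w=\sum_{k\ge2}v_k$, so that $d=v_0+v_1+w$. The first two terms of the expansion are
$$u^{(0)}=b=Eu,\qquad u^{(1)}=\sum_jz_jAe_j,\quad\text{where }Ah=E[Z(h)u].$$
Here $A$ is a Hilbert–Schmidt operator with squared norm $v_1$, and
$$\sum_j\langle Ae_j,e_j\rangle=EZ(u)=d+\gamma.$$

We first bound the nonlinear part. Apply (7.2) to $z'=\rho z+\sqrt{1-\rho^2}\,z''$, where $z''$ is an independent copy of $z$, and take expectations:
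$$2\sum_k(1-\rho^k)v_k\le2(1-\rho)(d+\gamma).$$
Dividing by $2(1-\rho)$ and letting $\rho\uparrow1$ gives $v_1+2w\le d+\gamma$. That is, $w\le v_0+\gamma$.

We next bound the bias. The point $g=E_f\hat f_n$ lies in $\mathcal F$. Taking $h=\hat f_n$ in formula (7.3) for $L_n(g)$ gives
$$\bar D_n\ge D_n(g)\ge2EZ(u-b)-E\|u-b\|^2=D+v_0 .$$
Thus $v_0+2\gamma\le\kappa$, and so
$$v_0+w+\gamma\le2\kappa. \tag{7.5}$$

We now show that $A$ is self-adjoint with spectrum in $[0,1]$. By (7.3), $\partial L_n/\partial z_j=2\langle u,e_j\rangle$. For $i\ne j$, Gaussian integration by parts gives $2\langle Ae_i,e_j\rangle=E[z_iz_jL_n]$, which is symmetric in $i$ and $j$. The Cameron–Martin formula gives
$$Eu(z+th)=b+tAh+o(t). \tag{7.6}$$
Combining this with (7.2) and Jensen's inequality yields $\|Ah\|^2\le\langle h,Ah\rangle$. So the eigenvalues $a_j$ of $A$ lie in $[0,1]$, and
$$\sum_ja_j(1-a_j)=d+\gamma-v_1=v_0+w+\gamma\le2\kappa .$$

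Let $Q$ project onto the eigenvectors with $a_j>1/2$. Then
$$E\|u-QZ\|^2=v_0+w+\sum_j\min(a_j,1-a_j)^2\le4\kappa,$$
$$|\operatorname{rank}Q-d|\le\gamma+\sum_j\min(a_j,1-a_j)\le5\kappa .$$

(ii) Fix $f$, and construct $u$ and $A$ at sample size $m$. Let $\xi$ be an independent copy of $z$. Take as prior the law of
$$\theta(\xi)=f+m^{-1/2}u(\xi)\in\mathcal F,$$
and let $Y=\theta(\xi)+n^{-1/2}Z$. It suffices to consider estimators $\bar f$ with values in $\mathcal F$. We use the shift argument of Bobrovsky and Zakai (1976).

Let $h$ be a unit eigenvector of $A$ with eigenvalue $a$, and put $W(\xi,Y)=\langle\bar f(Y)-\theta(\xi),h\rangle$. Let $P_t$ be the law of $(\xi-th,Y)$. By (7.6),
$$\int W\,dP_t-\int W\,dP_0=m^{-1/2}at+o(t).$$

Under $P_t$ the first component is shifted by $-th$. Given that it equals $\xi'$, the second component has mean $\theta(\xi'+th)$, which is within $|t|/\sqrt m$ of $\theta(\xi')$. Hence
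$$\int(dP_t/dP_0)^2\,dP_0\le\exp\{t^2(1+n/m)\}.$$
The Cauchy–Schwarz inequality gives
$$\{m^{-1/2}at+o(t)\}^2\le EW^2\,\big(e^{t^2(1+n/m)}-1\big).$$
Letting $t\to0$, we get $EW^2\ge a^2/(m+n)$.

Summing over an orthonormal system of eigenvectors shows that the Bayes risk is at least $v_1/(m+n)$. By (7.5), $v_1\ge3d_m(f)-2\bar D_m$. Now take the supremum over $f$. □

**Proof of Theorem 4.1.** Write $\hat f=\hat f_n$, $\tilde f=\tilde f_{n,\lambda}$ and $\Delta=\hat f-\tilde f$. Applying (7.1) to the second fit with $h=f$ gives $\langle\Delta,\tilde f-f\rangle\ge\lambda r(\tilde f-f)$. Expanding $\|\hat f-f\|^2=\|\Delta+(\tilde f-f)\|^2$, we obtain the pathwise inequality
$$n\|\tilde f-f\|^2\le T_n+2\lambda S_{n,1}+\Gamma,\qquad \Gamma=n\{2\lambda r(\Delta)-\|\Delta\|^2\}. \tag{7.7}$$
It remains to bound $E\Gamma$.

Put $m=n/(16\lambda^2)$. Since $r(\Delta)=n^{-1/2}Z(\Delta)-\langle\hat f-f,\Delta\rangle$,
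$$\Gamma\le2\lambda^2T_n+2\lambda\sqrt n\,Z(\Delta)-\tfrac n2\|\Delta\|^2=2\lambda^2T_n+8\lambda^2\{\sqrt m\,Z(\Delta)-m\|\Delta\|^2\}.$$
For $g\in\mathcal F$, let $L^\pm(g)$ be $L_m(g)$ computed from $\pm z$. By (7.3),
$$2\sqrt m\,Z(\Delta)\le L^+(g)+L^-(g)+m\|\hat f-g\|^2+m\|\tilde f-g\|^2 .$$
Also $\|\tilde f-g\|^2\le2\|\hat f-g\|^2+2\|\Delta\|^2$. So, simultaneously for all $g\in\mathcal F$,
$$\Gamma\le2\lambda^2T_n+4\lambda^2\{L^+(g)+L^-(g)+3m\|\hat f-g\|^2\}. \tag{7.8}$$

We choose $g$ from a net. Let $B=\bar D_{n/\lambda^2}+1$, which exceeds $\bar D_m$ and $\bar D_n$, and let $\tau=\sqrt{B/m}$. We claim that for $g\in\mathcal F$ and $t\ge\tau$,
$$E\sup\{Z(h-g):h\in\mathcal F,\ \|h-g\|\le t\}\le t\sqrt B .$$
For $t=\tau$, (7.3) bounds the left side by $(B+m\tau^2)/(2\sqrt m)=\tau\sqrt B$. The case $t>\tau$ follows by contracting toward $g$.

By Sudakov's inequality, the set in this supremum is covered by at most $e^{CB}$ balls of radius $t/2$ centered in $\mathcal F$, with $C$ universal. Iterating, $\{h\in\mathcal F:\|h-f\|\le2^k\tau\}$ has a nonrandom $\tau$-net $\mathcal N_k\subset\mathcal F$ with at most $e^{CkB}$ points.

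Let $k^*$ be the least $k\ge1$ with $\|\hat f-f\|\le2^k\tau$. Choose $g^*\in\mathcal N_{k^*}$ within $\tau$ of $\hat f$, so that $m\|\hat f-g^*\|^2\le B$. By Lemma 7.1,
$$E\exp\{L^\pm(g^*)/32-(C+1)Bk^*\}\le\sum_{k\ge1}2e^{B/16}e^{-kB}\le2e^{B/16}.$$
Jensen's inequality gives $EL^\pm(g^*)\le C'B\,Ek^*$, with $C'$ universal.

Finally, $2^{k^*}\le2+2\|\hat f-f\|/\tau$ and $E\|\hat f-f\|\le\sqrt{B/n}=\tau/(4\lambda)$. Thus $Ek^*\le\log_2\{2+1/(2\lambda)\}$. Taking $g=g^*$ in (7.8) gives $E\Gamma\le C_0\lambda^2\log(e/\lambda)B$, and (4.1) follows from (7.7). □

To prepare for Theorems 5.1 and 5.2, call a sequence of sample sizes $n\to\infty$ *critical* if $\bar d_n\to\infty$ along it and there are constants $\beta\in(0,1/2)$, $C<\infty$, $K>1$ and $c>0$ for which
$$\bar D_{xn}\le Cx^\beta\bar d_n\quad\text{for all }x\ge1, \tag{7.9}$$
$$(1+c)\bar D_{n/K}\le\bar d_n\le\bar D_{Kn}/(1+c). \tag{7.10}$$
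Along such a sequence Theorem 4.1 gives, with $C_1$ independent of $n$, $\lambda$ and $f$,
$$nE_f\|\tilde f_{n,\lambda}-f\|^2\le d_n(f)-2\lambda\gamma_n(f)+C_1\lambda^{2-2\beta}\log(e/\lambda)\,\bar d_n. \tag{7.11}$$

**Lemma 7.2** *If* **A** *and* **B** *hold and $\bar d_n$ is not slowly varying, then a critical sequence exists.*

**Proof.** If $\bar D_n$ were slowly varying, (7.4) would give $\bar d_n\sim\bar D_n$. So $\bar D_n$ is not slowly varying. Being monotone, it tends to infinity, and there are $c_0>0$ and arbitrarily large $m_0$ with $\bar D_{2m_0}\ge(1+c_0)\bar D_{m_0}$.

By **B** and (2.2), $\bar D_n=o(n^\beta)$ for some $\beta\in(0,1/2)$. For each such $m_0$, let $j\ge1$ maximize $2^{-j\beta}\bar D_{2^jm_0}$, and put $m=2^{j-1}m_0$. With $c_1=\min(c_0,2^\beta-1)$ we have
$$\bar D_{2m}\ge(1+c_1)\bar D_m,\qquad \bar D_{xm}\le x^\beta\bar D_{2m}\le2x^\beta\bar D_m\quad(x\ge1).$$
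The first inequality follows from the choice of $m_0$ if $j=1$, and from maximality if $j>1$. The second follows from maximality and monotonicity.

By (2.2), for $K\ge2$,
$$\bar D_{2m}\le\bar d_{Km}+2\bar D_m\int_0^{\sqrt{2/K}}(2/s^2)^\beta\,ds .$$
For a large fixed $K$ it follows that $\bar d_{Km}\ge(1+c_1/2)\bar D_m$. On the other hand $\bar d_m\le\bar D_m$, and $\bar d_n$ is continuous in $n$ by the monotonicity properties in Proposition 2.1. So some $n\in[m,Km]$ has $\bar d_n=(1+c_1/2)\bar D_m$.

For this $n$ we have $\bar D_{n/K}\le\bar D_m$, $\bar D_{Kn}\ge\bar D_{2m}$ and $\bar D_{xn}\le2(Kx)^\beta\bar D_m$. These give (7.9) and (7.10). □

**Proposition 7.1** *Suppose that* **A** *holds and $\mathcal F$ is solid orthosymmetric or uniformly convex. Then $\limsup nM_n(\mathcal F)/\bar d_n<1$ along every critical sequence.*

**Proof.** Suppose not, and pass to a subsequence along which the ratio tends to one. Put $N=\bar d_n$.

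We may take $\mathcal F$ as the action space. It is compact, the loss is continuous, and the model is continuous in total variation. By the minimax theorem (Wald (1950)), $M_n(\mathcal F)$ is therefore the supremum of the Bayes risks. Choose priors with Bayes risk $(1-o(1))N/n$, and let $\mathbb E$ denote expectation over both $f$ and $z$. Then $\mathbb ET_n\sim N$, and every sequence of estimators $\bar f$ satisfies
$$n\mathbb E\|\bar f-f\|^2\ge\mathbb ET_n-o(N). \tag{7.12}$$
Apply this to $\tilde f_{n,\lambda}$ and use (7.11). Letting $n\to\infty$ and then $\lambda\downarrow0$, we obtain
$$\mathbb E\gamma_n(f)=o(N). \tag{7.13}$$

*The uniformly convex case.* Let $|\cdot|$ be the norm with unit ball $\mathcal F$. There is $\omega>0$ such that $g,h\in\mathcal F$ and $|g-h|>K^{-1/2}$ imply $(g+h)/2\in(1-\omega)\mathcal F$.

The nonnegative quantity $N-d_n(f)+\gamma_n(f)$ has prior mean $o(N)$. Choose $f=f_n$ at which it is $o(N)$. Recall that $D_m(0)=\bar D_m$ for all $m$. By Lemma 7.1 and (7.10), with probability tending to one,
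$$L_{n/K}(0)<T_n(f)\quad\text{and}\quad L_{Kn}(0)\ge T_n(f)+cN/2. \tag{7.14}$$

Put $v=\hat f_n-f$. If $|v|\le K^{-1/2}$, then $h=\sqrt K\,v$ is allowed in (7.3), and so $L_{n/K}(0)\ge L_n(f)\ge T_n(f)$. Hence $|v|>K^{-1/2}$ on the event (7.14).

By (7.1), $\hat f_n$ maximizes $r$ over $\mathcal F$. On this event, therefore, $r(f+\hat f_n)/2\le(1-\omega)r(\hat f_n)$. That is,
$$-S_{n,1}\ge2\omega\,n\,r(\hat f_n).$$
For every $h\in\mathcal F$,
$$n\,r(\hat f_n)\ge\sqrt n\,Z(h)-n\langle v,h\rangle\ge\frac{2\sqrt{Kn}\,Z(h)-Kn\|h\|^2-T_n(f)}{2\sqrt K}.$$
Maximizing over $h$ shows that $-S_{n,1}\ge\omega cN/(2\sqrt K)$ on the event (7.14). Since $-S_{n,1}\ge0$ always, this contradicts $\gamma_n(f)=o(N)$.

*The solid orthosymmetric case.* We work with the coordinates of $\theta=\sqrt nf$ and $\hat\theta=\sqrt n\hat f_n$. Put
$$x_j=\theta_j+z_j,\qquad u_j=\hat\theta_j-\theta_j,\qquad r_j=x_j-\hat\theta_j,$$
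$$b_j=E_fr_j=-E_fu_j,\qquad q_j=\min(|\theta_j|,1).$$

By solidity, $\hat\theta_j$ lies between $0$ and $x_j$. By symmetry and uniqueness, it is an odd function of $x_j$ when the other observations are fixed. The residual $r_j$ has the same two properties, and it follows that $\theta_jb_j\ge0$. By (7.2), $u_j$ is nondecreasing and 1-Lipschitz in $z_j$.

The vector $(q_j\operatorname{sign}(z_j)/2)_j$ lies in $\sqrt n\mathcal F$. Inserting it in (7.3) gives
$$D_n(0)\ge\sum_j(q_jE|z_j|-q_j^2/4)\ge\tfrac12\sum_jq_j.$$
So, by (7.9),
$$\sum_jq_j\le2CN. \tag{7.15}$$

We now proceed in three steps. Throughout, $t\ge1$ is fixed as $n\to\infty$.

*Step 1: the bias of bounded coordinates is small.* Apply (7.1) to the vector $(|\theta_j|\operatorname{sign}x_j)_j\in\sqrt n\mathcal F$. This gives
$$-S_{n,1}=\sum_jr_j(\hat\theta_j-\theta_j)\ge2\sum_j|\theta_j||r_j|1\{x_j\theta_j<0\}.$$

Suppose $0<|\theta_j|\le t$, and let $s>0$. For $|x|\le s$, the densities of $x_j$ at $x$ and $-x$ differ by a factor of at most $e^{2st}$. Since $|r_j|$ is even in $x_j$ and at most $|x_j|$,
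$$|b_j|\le2e^{2st}E_f\big[|r_j|1\{x_j\theta_j<0\}\big]+(1+t^2)/s .$$
With (7.15), this yields
$$\sum_{|\theta_j|\le t}q_j|b_j|\le e^{2st}\gamma_n(f)+2CN(1+t^2)/s .$$
Average over the prior, use (7.13), and then let $s\to\infty$. We get
$$\mathbb E\sum_{|\theta_j|\le t}q_j|b_j|=o(N). \tag{7.16}$$

*Step 2: the error in bounded coordinates is small.* Let $\psi_t$ denote coordinatewise truncation to $[-t,t]$. By (7.15), $\mathbb E\|\psi_t(\hat\theta)\|^2=O(N)$.

Apply (7.12) to the estimators $\{\hat\theta\pm\epsilon\psi_t(\hat\theta)\}/\sqrt n$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ gives $\mathbb E\langle\psi_t(\hat\theta),u\rangle=o(N)$. Since $\theta_jb_j\ge0$,
$$I_t:=\mathbb E\langle\psi_t(\hat\theta)-\psi_t(\theta),u\rangle=\mathbb E\sum_j\min(|\theta_j|,t)|b_j|+o(N). \tag{7.17}$$

Now $I_t\le\mathbb E\|u\|^2\le N$, so (7.17) implies $\mathbb E\sum_{|\theta_j|>t}|b_j|\le N/t+o(N)$. Combining this with (7.16), and noting that $t$ is arbitrary, we get $\mathbb E\sum_jq_j|b_j|=o(N)$. Since $\min(|\theta_j|,t)\le tq_j$, a second use of (7.17) gives $I_t=o(N)$ for each $t$.

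Let $u'$ have coordinates $\psi_1(u_j)1\{|\theta_j|\le t\}$. Every term of the inner product in $I_{t+1}$ is nonnegative, and the terms with $|\theta_j|\le t$ are at least $\psi_1(u_j)^2$. Hence
$$\mathbb E\|u'\|^2=o(N). \tag{7.18}$$

*Step 3: the class contains a large cube.* Gaussian integration by parts gives $E_fz_ju_j\le1$ and
$$E_fz_j\{u_j-\psi_1(u_j)\}\le P_f(|u_j|\ge1)\le E_f\psi_1(u_j)^2.$$
Since $T_n\le Z(u)$, it follows that
$$\mathbb ET_n\le\mathbb E\,\#\{j:|\theta_j|>t\}+\mathbb EZ(u')+\mathbb E\|u'\|^2. \tag{7.19}$$

By symmetry and convexity $u/2\in\sqrt n\mathcal F$, and by solidity $u'/2\in\sqrt n\mathcal F$. Thus (7.3) gives $L_{s^2n}(0)\ge sZ(u')-s^2\|u'\|^2/4$. By (7.9) and (7.18), for each $s\ge1$,
$$\mathbb EZ(u')\le Cs^{2\beta-1}N+o(N).$$
Since $\beta<1/2$ and $s$ is arbitrary, (7.19) shows that some $\theta\in\sqrt n\mathcal F$ has $k\ge(1-o(1))N$ coordinates exceeding $t$ in absolute value.

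By solidity, $\sqrt n\mathcal F$ contains a $k$-dimensional cube $[-t,t]^k$. Restricting the maximum in (7.3) to this cube gives
$$\bar D_{n/K}\ge D_{n/K}(0)\ge k\,E\big[z_1^21\{|z_1|\le t/\sqrt K\}\big].$$
For large $t$ this contradicts the first inequality in (7.10). □

**Proof of Theorem 5.1.** *(i) implies (ii).* By (i) and (7.4),
$$\liminf_{n\to\infty}\bar d_{n/x^2}/\bar d_n\ge1-(\log x)^2\quad\text{for each }x>1.$$
Take $x=2^{1/k}$ and multiply $k$ such ratios. This gives $\liminf\bar d_{n/4}/\bar d_n\ge(1-k^{-2})^k$. Let $k\to\infty$ and use monotonicity.

*(ii) implies (i).* By (2.2), $\bar d_n\le\bar D_n\le\int_0^1\bar d_{n/s^2}\,ds$. Slow variation and monotonicity give $\bar d_{n/s^2}\le2s^{-1/2}\bar d_n$ for all $s\in(0,1]$ and all large $n$. By dominated convergence the integral is asymptotic to $\bar d_n$.

*(ii) is equivalent to (iii).* Translating and rescaling the observation gives
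$$M_n(\mathcal F_{g,\delta})=\delta^2M_{\delta^2n}(\mathcal F). \tag{7.20}$$
Under (i) and (ii), inequality (3.1) with $m=\epsilon n$ gives $\liminf nM_n(\mathcal F)/\bar d_n\ge1/(1+\epsilon)$ for each $\epsilon>0$. Thus $nM_n(\mathcal F)\sim\bar d_n$, and (7.20) and slow variation give (iii). Conversely, (7.20) gives $nM_n(\mathcal F_{g,1/2})\le\bar d_{n/4}\le\bar d_n$, so (iii) implies (ii).

*(iii) implies (iv) and (v).* Statement (v) is the case $\delta=1$. Inequality (5.1) would give $nM_n(\mathcal F_{g_n,\delta})\le(1-c)\bar d_n$. This contradicts (iii), because (7.20) does not depend on $g$.

*The converses.* Suppose that **B** holds and (ii) fails. Take a critical sequence from Lemma 7.2, and let $g_n$ maximize $D_{Kn}$. By concavity, nonnegativity and (7.10), every $f\in\mathcal F_{g_n,\delta}$ satisfies
$$D_{Kn}(f)\ge(1-\delta)\bar D_{Kn}\ge(1+c/2)\bar d_n,$$
provided $\delta$ is small. By (2.3), $\gamma_n(f)\ge c\bar d_n/(4\sqrt K)$ on this set.

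For a small fixed $\lambda$, (7.11) now gives a constant $c'>0$ such that
$$nE_f\|\tilde f_{n,\lambda}-f\|^2\le d_n(f)-c'\bar d_n\le(1-c')d_n(f),\qquad f\in\mathcal F_{g_n,\delta}. \tag{7.21}$$
Thus (iv) fails. If $\mathcal F$ is solid orthosymmetric or uniformly convex, (v) fails by Proposition 7.1. □

**Proof of Corollary 5.1.** The entropy bound and (2.2) give $\log\bar D_n=o(\log n)$. Fix $\epsilon\in(0,1)$. By (3.1) and (7.4),
$$\frac{nM_n(\mathcal F)}{\bar d_n}\ge\frac{nM_n(\mathcal F)}{\bar D_n}\ge\frac{6\bar D_{\epsilon n/4}/\bar D_n-5}{1+\epsilon}.$$
By monotonicity,
$$\int_1^X\log\frac{\bar D_n}{\bar D_{\epsilon n/4}}\,\frac{dn}n\le\log(4/\epsilon)\,\log\frac{\bar D_X}{\bar D_{\epsilon/4}}=o(\log X).$$
The integrand is nonnegative, so $\bar D_{\epsilon n/4}/\bar D_n\ge1-\epsilon$ outside a set of logarithmic density zero. Since $\epsilon$ is arbitrary, the result follows. □

**Proof of Theorem 5.2.** By (2.2), $\bar D_n\asymp\bar d_n\asymp n^{1-\alpha}$. So (7.9) and (7.10) hold for all large $n$, with $\beta=1-\alpha$ and a large $K$. Part (iii) follows from Proposition 7.1.

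For (i), put $n_1=(1-\eta)n$ and write $Y_2=f+(\eta n)^{-1/2}Z_2$. Condition on $Y_1$, and let $h$ be one of the candidate fits. Applying (7.1) to their convex hull gives
$$\|\check f_n-f\|^2\le\|h-f\|^2+2(\eta n)^{-1/2}Z_2(\check f_n-h)-\|\check f_n-h\|^2 .$$
The vector $\check f_n-h$ lies in a subspace determined by $Y_1$, of dimension at most $1+\log n$. So the last two terms together have expectation at most $(1+\log n)/(\eta n)$. Therefore
$$nE_f\|\check f_n-f\|^2\le\frac1{1-\eta}\min_\lambda\,n_1E_f\|\tilde f_{n_1,\lambda}-f\|^2+O(\log^2n), \tag{7.22}$$
where the minimum is over the grid. Taking $\lambda=0$ and using $d_{n_1}\le d_n$ proves (i).

For (ii), fix $\delta<1$. Let $g_n$ maximize $D_{Kn}$, or be one of the fixed points named in the statement. In each case $D_{Kn}(g_n)\ge a(Kn)^{1-\alpha}$ for large $n$, with $a>0$ independent of $K$. Also $D_{Kn_1}\ge(1-\eta)D_{Kn}$. We can therefore fix $K$ so that
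$$(1-\delta)D_{Km}(g_n)\ge2\bar d_m\quad\text{for }m\in\{n_1,n\}\text{ and all large }n.$$

Concavity and (2.3) give $\gamma_m(f)\ge\bar d_m/(2\sqrt K)$ on $\mathcal F_{g_n,\delta}$. By (7.11), inequality (7.21) then holds on this set at both sample sizes, for a small fixed $\lambda=2^{-j}$. This proves the claim for $\tilde f_{n,\lambda}$.

For large $n$ this $\lambda$ belongs to the grid. Since $\log^2n=o(\bar d_n)$, (7.22) gives, for large $n$,
$$nE_f\|\check f_n-f\|^2\le d_n(f)-\tfrac12c'\bar d_n\le(1-c'/2)\,d_n(f),\qquad f\in\mathcal F_{g_n,\delta}.\qquad\square$$
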